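# A Short Proof of the Characterization of Hölder Scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanamori characterized the composite scores with scale-invariant divergence as the Hölder scores, up to a monotone transformation. We give a short, self-contained proof under the same assumptions. It rests on two perturbations of step functions. The first acts on a small set and determines the two integrands of the score. The second changes the total mass and leads to the outer function. Only first derivatives are needed, and positive and negative exponents are treated together. The proof also shows that the published statement needs one correction: a density-power score plus a non-zero multiple of the total mass becomes equivalent to a Hölder score only after that term is removed. We show that there is no other exception.

**Keywords:** divergence; scale invariance; composite score; Hölder score; Cauchy equation

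## 1. Introduction

A divergence used for statistical inference should be computable from sample means, and its conclusions should not depend on the units of measurement. Composite scores express the first requirement, and scale-invariance expresses the second. The main theorem of Kanamori [1] (Theorem 4) states that together they single out the Hölder scores. It extends a theorem of Kanamori and Fujisawa [2] to negative exponents. Later work [3,4] uses these characterizations by citation, and we know of no proof other than the one in [1,2].

That proof treats a score $\psi(\langle fU(g)\rangle,\langle V(g)\rangle)$ in four stages. A relation between $U$ and $V$ is imported from Lemma C.1 of [2]. A differential equation for $U$ is obtained from a mixed second derivative of the invariance identity. The form of $\psi$ is imported from Lemma C.2 of [2]. Finally, positive exponents are referred to [2], and two ranges of negative exponents are analyzed with the reverse Hölder inequality. The results of [2] are stated for twice continuously differentiable functions.

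In this paper, we replace these stages with two first-order computations. Perturbing a constant function on a small set linearizes $\psi$. This gives $U$, $V$ and the required signs at once. Perturbing the mass $\langle f\rangle$ with $\langle fU(g)\rangle$ fixed then shows that either $\psi$ is affine, or rescaling the functions changes the score by an affine map. We use no result of [1,2], no second derivative of $\psi$, no regularity of the scale factor, and neither form of the Hölder inequality. Beyond calculus, we need only the measurable solutions of Cauchy's equation.

Section 2 recalls the definitions. Section 3 states the theorem and two lemmas, and Section 4 concludes. All proofs are in the appendix.

We use the following notation. The set of positive reals is $\mathbb{R}_{++}$, and $\langle f\rangle$ is the integral of $f$ over its domain. As in [1], the domain is $\Omega=[0,1]$ unless it has been dilated. A positive number also denotes the corresponding constant function. The partial derivatives of $\psi$ are $\psi_1$ and $\psi_2$.

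## 2. Preliminaries

The definitions in this section are those of [1].

### 2.1. Composite Scores and Scale-Invariance

A *composite score* is a functional
$$S(f,g)=\psi(P(f,g)),\qquad P(f,g)=\big(\langle fU(g)\rangle,\ \langle V(g)\rangle\big).$$
Its arguments range over any class of positive functions that contains the positive step functions and on which the integrals are finite. We call $D(f,g)=S(f,g)-S(f,f)$ a *divergence* if it is non-negative and vanishes only when $f=g$ almost everywhere. Two scores are *equivalent* if one is a strictly increasing function of the other.

For $a,\sigma>0$, let $f_{a,\sigma}(x)=a\sigma f(\sigma x)$, defined on $[0,1/\sigma]$. The divergence is *scale-invariant* if, for some function $\kappa$,
$$D(f_{a,\sigma},g_{a,\sigma})=\kappa(a,\sigma)D(f,g)\quad\text{for all } f,g,a,\sigma. \tag{1}$$
We write $\kappa(a)=\kappa(a,1)$, so that $D(af,ag)=\kappa(a)D(f,g)$.

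### 2.2. Hölder Scores

The *density-power score* [5] is
$$S^{(\gamma)}_{\rm power}(f,g)=\Big\langle \frac{g^{1+\gamma}}{1+\gamma}-\frac{fg^\gamma}{\gamma}\Big\rangle,\qquad \gamma\neq0,-1 .$$
We complete the family with the Kullback-Leibler score $S^{(0)}_{\rm power}=\langle g-f\log g\rangle$ and the Itakura-Saito score $S^{(-1)}_{\rm power}=\langle f/g+\log g\rangle$. For every $\gamma$,
$$S^{(\gamma)}_{\rm power}(f,g)-S^{(\gamma)}_{\rm power}(f,f)=\Big\langle\int_f^g (z-f)z^{\gamma-1}dz\Big\rangle .$$
This is a scale-invariant divergence with $\kappa(a,\sigma)=a^{1+\gamma}\sigma^\gamma$.

**Definition 1** (Hölder score). *For $\gamma\ne0,-1$, let $s\in\{1,-1\}$ be the sign of $\gamma(1+\gamma)$. A Hölder score is*
$$S_\gamma(f,g)=\phi\Big(\frac{\langle fg^\gamma\rangle}{\langle g^{1+\gamma}\rangle}\Big)\langle g^{1+\gamma}\rangle^s,$$
*where $\phi(1)=-1$ and $\phi(z)>-z^{s(1+\gamma)}$ for all positive $z\neq1$. For $\gamma\in\{0,-1\}$, a Hölder score is $S^{(\gamma)}_{\rm power}(f,g)+c\langle f\rangle$ with $c\in\mathbb{R}$.*

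The value $\phi(0)$ plays no role, since $f$ and $g$ are positive.

### 2.3. Cauchy's Equation

A measurable function $M:\mathbb{R}_{++}\to\mathbb{R}$ with $M(az)=M(a)M(z)$ and $M(1)=1$ is a power of $z$ [6]. We use this in the following form.

**(C)** *Let $F$ be differentiable and non-constant on $\mathbb{R}_{++}$. If $F'(az)=A(a)F'(z)$ for some function $A$ and all $a,z>0$, then $F'(z)=kz^{p}$ with $k\ne0$ and $p\in\mathbb{R}$.*

Indeed, $F'(a)=A(a)F'(1)$. Hence $F'(1)\neq0$, and $M=F'/F'(1)$ is measurable and multiplicative.

## 3. Characterization of Hölder Scores

The hypotheses are those of Assumption 1 in [1].

**Assumption 1.** *Let $S$ be a composite score such that $D$ is a divergence.*

*(a) $D$ is scale-invariant.*

*(b) $U$, $V$ and $\psi$ are differentiable, and $\nabla\psi(P(f,f))\ne0$ for every $f$.*

**Theorem 1.** *Under Assumption 1, $S$ is equivalent to a Hölder score, unless*
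$$S(f,g)=\alpha S^{(\gamma)}_{\rm power}(f,g)+\lambda\langle f\rangle+\mu\qquad(\gamma\ne0,-1,\ \ \alpha>0,\ \ \lambda\neq0,\ \ \mu\in\mathbb{R}). \tag{2}$$
*In that case $S(f,g)-\lambda\langle f\rangle$, which has the same divergence as $S$, is equivalent to a Hölder score.*

Theorem 4 of [1] is printed without the exception (2), and in that form it is false. A counterexample is $S(f,g)=\langle g^2-2fg+f\rangle$, whose divergence is $\langle(f-g)^2\rangle$. By the next proposition, Theorem 1 gives the printed conclusion for every score for which that conclusion is true.

**Proposition 1.** *Every score of the form (2) satisfies Assumption 1, and none is equivalent to a Hölder score.*

The family (2) is lost in Appendix C of [1], where a constant $c$ in a formula taken from [2] is replaced by $c\langle f\rangle$. The two agree only for probability densities.

Theorem 1 follows from two lemmas, one for each perturbation. Both are stated under Assumption 1.

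**Lemma 1.** *After multiplying $U$ and $V$ by non-zero constants and compensating in $\psi$, there is $\gamma\in\mathbb{R}$ such that, for all $z,a>0$,*
$$U'(z)=-z^{\gamma-1},\qquad V'(z)=z^\gamma,\qquad \psi_1(P(a,a))=\psi_2(P(a,a))>0 .$$

We keep this normalization. Thus $U(z)=c-z^\gamma/\gamma$, or $U(z)=c-\log z$ if $\gamma=0$. With $c'$ denoting the constant of integration in $V$, we have
$$L(f,g):=\langle fU(g)\rangle+\langle V(g)\rangle=S^{(\gamma)}_{\rm power}(f,g)+c\langle f\rangle+c', \tag{3}$$
$$U(az)=a^\gamma U(z)+B(a),\qquad B(a)=\begin{cases}c(1-a^\gamma),&\gamma\ne0,\\ -\log a,&\gamma=0.\end{cases} \tag{4}$$

**Lemma 2.** *For each $a>0$ there is a differentiable function $e_a$ on $\mathbb{R}_{++}$ such that, for positive step functions $f$ and $g$,*
$$S(af,ag)=\kappa(a)S(f,g)+e_a(\langle f\rangle). \tag{5}$$
*If $g$ is non-constant, then also*
$$e_a'(\langle f\rangle)=aB(a)\,\psi_1(P(af,ag)). \tag{6}$$

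Equation (6) gives the alternative described in the introduction. If $B$ is not identically zero, it forces $\psi_1$ to be constant. If $B$ is identically zero, it forces $e_a$ to be constant. The lemmas are proved in Appendices A and B, the theorem in Appendix C, and the proposition in Appendix D.

Several ingredients have earlier sources. The relation $V'(z)\propto zU'(z)$, which we rederive, is Lemma C.1 of [2]. The bound on $\phi$ is obtained from proportional functions, as in [1]. Perturbation on a small set is the needle variation of the calculus of variations. That scale-invariance selects the power family among Bregman-type distances goes back to Csiszár [7]. The equation $\eta(ty)=K(t)\eta(y)+E(t)$ in Appendix C is classical in the theory of homogeneous means [8], and Kobayashi [3] used it for functional density power divergences.

The term $\lambda\langle f\rangle$ is constant on probability densities, so the exception disappears there.

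**Corollary 1.** *Under Assumption 1, the restriction of $S$ to probability densities is equivalent to a Hölder score.*

## 4. Conclusions

We derived the characterization of Hölder scores from two first-order perturbations and Cauchy's equation, and we determined all exceptions to its printed form. The proof uses the gradient condition only at constant functions. It uses dilation of the domain only when $U(z)=1/z$. The function $\psi$ need only be defined and differentiable on an open set containing the points at which the score is evaluated.

The same proof applies to any compact $\Omega\subset\mathbb{R}^n$ of positive volume. One normalizes the volume to one, replaces step functions by simple functions, and replaces intervals by sets of the same measure.

## Appendix

Unless stated otherwise, $f$ and $g$ are positive step functions. All integrals are then finite sums, and the chain rule justifies each differentiation.

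### A. Proof of Lemma 1

*Proof.* We first check that $U$ and $V$ are non-constant. Suppose $U(u)=U(v)$ with $u\ne v$. Let $f$ take the values $u,v$ on the two halves of $\Omega$, and let $g$ take the values $v,u$. Then $P(f,g)=P(f,f)$, contradicting $D(f,g)>0$. Hence $U$ is injective, and so strictly monotone. Some $g$ with values $1/2$ and $2$ therefore satisfies $\langle U(g)\rangle=U(1)$. Since $D(1,g)>0$, the function $V$ is non-constant.

Put $(\alpha_a,\beta_a)=\nabla\psi(P(a,a))\neq0$. Let $(f_\varepsilon,g_\varepsilon)$ equal $(u,v)$ on $[0,\varepsilon]$ and $(a,a)$ elsewhere. Then $P(f_\varepsilon,g_\varepsilon)=(1-\varepsilon)P(a,a)+\varepsilon P(u,v)$, and likewise for $P(f_\varepsilon,f_\varepsilon)$ with $v=u$. Hence
$$d_a(u,v):=\lim_{\varepsilon\downarrow0}\frac{D(f_\varepsilon,g_\varepsilon)}{\varepsilon}=\alpha_a u\{U(v)-U(u)\}+\beta_a\{V(v)-V(u)\}.$$
The limit inherits two properties from $D$:
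$$d_a(u,v)\ge0=d_a(u,u),\qquad d_a(au,av)=\kappa(a)d_1(u,v).$$
By the first, $\partial_vd_a$ vanishes at $v=u$. In the second, we differentiate in $v$ and compare the coefficients of $u$. This gives
$$\alpha_a uU'(u)+\beta_aV'(u)=0,\qquad a^2\alpha_aU'(av)=\kappa(a)\alpha_1U'(v). \tag{7}$$

Since $U$ and $V$ are non-constant, the first equation shows that $\alpha_a$ and $\beta_a$ are both non-zero. By the second equation and (C), $U'(z)$ is a non-zero multiple of some power $z^{\gamma-1}$. By the first, $V'(z)$ is then a non-zero multiple of $z^\gamma$.

Rescale so that $U'(z)=-z^{\gamma-1}$ and $V'(z)=z^\gamma$. Now (7) gives $\alpha_a=\beta_a$, so $d_a(u,v)=\alpha_a\int_u^v(z-u)z^{\gamma-1}dz$. Since $d_a\geq0$, we have $\alpha_a>0$. □

### B. Proof of Lemma 2

*Proof.* By (1), the difference $S(af,ag)-\kappa(a)S(f,g)$ does not depend on $g$. Evaluating it at $g=1$ gives (5), with
$$e_a(m)=\psi(amU(a),V(a))-\kappa(a)\psi(mU(1),V(1)).$$
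If $g$ is non-constant, then $1$ and $U(g)$ are linearly independent. Hence there is a real-valued step function $h$ with
$$\langle h\rangle=1,\qquad\langle hU(g)\rangle=0. \tag{8}$$
Replace $f$ by $f+\varepsilon h$, with $|\varepsilon|$ small. This adds $\varepsilon$ to $\langle f\rangle$ and leaves $P(f,g)$ unchanged. By (4), it adds $(\varepsilon aB(a),0)$ to $P(af,ag)$. Differentiating (5) at $\varepsilon=0$ gives (6). □

### C. Proof of Theorem 1

*Proof for $\gamma=0$ or $c\ne0$.* Here $B(2)\neq0$. Apply (6) with $a=2$ to $f/2$ and $g/2$. It shows that $\psi_1(P(f,g))=\rho(\langle f\rangle)$ for a single function $\rho$, whenever $g$ is non-constant. The perturbation (8) moves $\langle f\rangle$ and fixes $P(f,g)$. Hence $\rho$ is locally constant on $\mathbb{R}_{++}$, and so it equals a constant $\alpha$.

Consequently $T=S-\alpha L$ does not depend on $f$ when $g$ is non-constant. By continuity, the same holds for constant $g$, so we may write $T=T(g)$. Both $S(f,\cdot)$ and $L(f,\cdot)$ are minimized at $f$. Thus every directional derivative of $T$ vanishes at every $f$. The positive step functions form a convex set, so $T$ is a constant. Hence $S=\alpha L+T$, and $D(1,2)>0$ gives $\alpha>0$.

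For general $f$ and $g$, the mean $P(f,g)$ is a limit of convex combinations of points $P(u,v)$, that is, of values of $P$ at step functions. So $S=\alpha L+T$ holds for them as well, by continuity of $\psi$. By (3), $S$ is equivalent to a Hölder score if $\gamma\in\{0,-1\}$, and it has the form (2) otherwise. □

*Proof for $\gamma=-1$ and $c=0$.* Here $U(z)=1/z$ and $V(z)=\log z+c'$. For constants $u,v$ and $(a,\sigma)=(t,1/t)$, Equation (1) reads
$$\psi(tu/v,\,tV(v))-\psi(t,\,tV(u))=\kappa(t,1/t)D(u,v).$$
The derivative of the right side in $v$ vanishes at $v=u$. Hence $\psi_1=\psi_2$ at $(t,tV(u))$. These points fill the half-plane $x>0$, which contains every value of $P$. Therefore $\psi(x,y)=\xi(x+y)$ on this half-plane. By Lemma 1, $\xi'(1+V(a))>0$ for all $a>0$, so $\xi$ is strictly increasing on $\mathbb{R}$. Thus $S=\xi(L)$ is equivalent to the Hölder score $S^{(-1)}_{\rm power}$. □

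*Proof for $\gamma\ne0,-1$ and $c=0$.* Write
$$S(f,g)=\Psi(\langle fg^\gamma\rangle,\langle g^{1+\gamma}\rangle),\qquad \Psi(x,y)=\psi\Big(-\frac{x}{\gamma},\ \frac{y}{1+\gamma}+c'\Big).$$
Since $B=0$, each $e_a$ is constant by (6). Constant functions realize every $(x,y)\in\mathbb{R}_{++}^2$, so (5) with $t=a^{1+\gamma}$ takes the form
$$\Psi(tx,ty)=K(t)\Psi(x,y)+E(t),\qquad t,x,y>0. \tag{9}$$

Let $\eta(y)=\Psi(y,y)$. By Lemma 1, $\eta'$ has the sign of $1/(1+\gamma)-1/\gamma$, which is $-s$. By (9), $t\eta'(ty)=K(t)\eta'(y)$. Hence (C) gives $\eta'(y)=-sk\,y^{sr-1}$ with $k>0$ and $r\in\mathbb{R}$.

An increasing affine change of $S$ preserves the form of (9) and brings $\eta$ to the form in the table below. Setting $x=y$ in (9) then determines $K$ and $E$. The last column defines a strictly increasing function $\zeta$.

| | $\eta(y)$ | $K(t)$ | $E(t)$ | $\zeta(w)$ |
|---|---|---|---|---|
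| $r>0$ | $-y^{sr}$ | $t^{sr}$ | $0$ | $\operatorname{sgn}(w)\lvert w\rvert^{1/r}$ |
| $r=0$ | $-s\log y$ | $1$ | $-s\log t$ | $-e^{-w}$ |
| $r<0$ | $y^{sr}$ | $t^{sr}$ | $0$ | $-w^{1/r}$ for $w>0$ |

In the last row $S(f,g)\ge S(f,f)>0$, so $\Phi=\zeta\circ\Psi$ is always defined. In every row, $\Phi(tx,ty)=t^s\Phi(x,y)$ and $\Phi(1,1)=-1$. With $\phi(z)=\Phi(z,1)$, we obtain
$$\zeta(S(f,g))=\phi\Big(\frac{\langle fg^\gamma\rangle}{\langle g^{1+\gamma}\rangle}\Big)\langle g^{1+\gamma}\rangle^s,\qquad\phi(1)=-1,$$
for all admissible $f$ and $g$. For $z\ne1$,
$$\phi(z)=\zeta(S(z,1))>\zeta(S(z,z))=-z^{s(1+\gamma)}.$$
Hence $\zeta(S)$ is a Hölder score.

This case applies in particular to $\alpha S^{(\gamma)}_{\rm power}+\mu$, which proves the last assertion of the theorem. □

### D. Proof of Proposition 1

*Proof.* The score (2) is composite, with $U(z)=\lambda/\alpha-z^\gamma/\gamma$, $V(z)=z^{1+\gamma}/(1+\gamma)$ and $\psi(x,y)=\alpha(x+y)+\mu$. Its divergence is $\alpha$ times the density-power divergence, so Assumption 1 holds.

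Any Hölder score depends on $f$ only through $\langle fW(g)\rangle$, where $W(z)$ is $z^\delta$, $b-\log z$ or $b+1/z$ for some constant $\delta$ or $b$. On the two halves of $\Omega$, let $g$ take the values $u,v$ and let $h$ take the values $W(v),-W(u)$. The Hölder score then has the same value at $(1,g)$ and at $(1+\varepsilon h,g)$ for small $\varepsilon$.

If $S$ were equivalent to it, $S$ would also agree at these two pairs. This would give $U(u)W(v)=U(v)W(u)$ for all $u,v$, so $U$ would be a multiple of $W$. Since $\gamma\neq0,-1$, comparing derivatives forces $W(z)=z^\gamma$. Then $\lambda=0$, a contradiction. □
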